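# Decentralized distinct counting at the memory–variance product of a single stream

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents that estimate the number of distinct records in a network by merging short messages, without knowing how their data overlap. The best known memory–variance product for this task is about 1.98. On a single stream the martingale estimator attains about 1.63, but it has been regarded as unusable once summaries are merged. We construct a protocol that attains the single-stream constant for every pattern of merges, including overlapping data and repeated exchanges along cycles. The messages have fixed length, and the error bound holds at every step and for every cardinality.

## 1. Introduction

In decentralized learning, the same record may be stored by several agents or reach an agent along several routes. The sample size, or the number of samples that a model misclassifies, therefore cannot be found by adding local counts. It has to be estimated from summaries that are not misled by repetition [10]. The efficiency of such a summary is measured by its *memory–variance product* (MVP), the number of bits times the relative mean squared error. Two strategies dominate the literature.

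In the first, the summary is a function of the underlying set, so the order of operations is irrelevant. Following Ertl [5], we call such summaries *reproducible*. They include the Flajolet–Martin bit array [7] and HyperLogLog [6]. After experiments of Lang [9], Pettie and Wang [11] showed that a compressed bit array has limiting MVP $H_0/I_0\approx1.98016$, where

$$
H_0=\frac1{\ln2}+\sum_{k\ge1}\frac1k\log_2\Big(1+\frac1k\Big),\qquad I_0=\frac{\pi^2}{6}.
$$

They proved this optimal for a subclass called linearizable, and conjectured it optimal for all reproducible mergeable summaries. For linearizable summaries with a fixed number of states, Jiang, Wang and Yao [8] recently obtained the larger sharp constant $2.459261$.

In the second strategy, due to Cohen [3] and Ting [13], a counter is increased whenever the summary changes. The resulting martingale estimator has limiting MVP $H_0/2\approx1.62862$ on the compressed array. Pettie, Wang and Yin [12] proved this, and showed that no linearizable summary gives a better martingale estimator. However, the counters of two overlapping streams cannot simply be added, and the method is treated as restricted to a single stream [5, 11, 12].

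Two summaries are known to be more informative than their merge. Ting [14] used this fact, together with the running estimates, to improve the estimation of unions, and Ertl [4] applied maximum likelihood to pairs of summaries. We know of no guarantee below 1.98 that survives an arbitrary sequence of merges.

This leaves the question of whether decentralization forces the gap between the two constants. We show that it does not. We use mergeability in the sense of Agarwal et al. [1]: the size and error guarantees must survive every sequence of merges, but the summary may depend on that sequence. The conjecture about reproducible summaries is therefore not contradicted. Our results are these:

- We give a protocol with relative mean squared error at most $\varepsilon^2$ and messages of $(H_0/2+\delta)\varepsilon^{-2}+O_\delta(\log^2N)$ bits, for any $\delta>0$ and any $N$ operations.
- The guarantee holds for all network topologies and all overlaps, and the agents need to know neither.
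- The update rule is explicit. It continues the counter of the larger input and obtains a control variate from the smaller one. This makes each merge no more costly than inserting its new records one at a time.

Section 2 sets out the model. Section 3 presents the protocol and its guarantee, Section 4 evaluates the constants, and Section 5 concludes.

## 2. Problem formulation

A *schedule* of length $N$ is a sequence of finite sets $C_1,\dots,C_N$. Each $C_t$ is either a single record or the union of two specified earlier sets. A record may occur many times, and an earlier set may be used many times.

A *protocol* consists of three maps. The first turns a record into a message, the second merges two messages into one, and the third turns a message into an estimate. Applying them along a schedule gives an estimate $\hat n_t$ of $|C_t|$ for every $t$. All messages have the same length. An agent keeps nothing but its current message between operations, and computation within an operation is not charged.

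*Assumption 1.* The agents share a random oracle that assigns independent random variables to distinct records.

*Assumption 2.* The schedule is independent of the oracle, and an upper bound $N$ on its length is known.

The random oracle is the setting in which the constants of [11, 12] were obtained. Schedules include streams and aggregation trees. They also include gossip on any graph, even one that changes in time, since each receipt of a message is one merge.

The model covers the evaluation of an empirical risk as well. If losses are non-negative integers, replace each record by as many distinct tokens as its loss. The number of distinct tokens is then the total loss on the deduplicated data.

## 3. Mergeable martingale estimation

We use a Poissonized Flajolet–Martin array, cf. [7, 11]. Fix integers $L,M\ge1$ and a number $W\ge e$. The *levels* are the numbers $w_j=e^{j/L}$, $j\in\mathbb Z$, that lie in $[1/(2WN),W]$. Each level has $M$ cells. A record marks each cell of level $j$ with probability $1-e^{-w_j}$, independently across records and cells.

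The array of a set $C$ lists the cells marked by its records, so arrays are merged by a bitwise OR. Let $K_j(C)$ be the number of unmarked cells at level $j$. Each level gives the linear counting estimate [15]

$$
\ell_j(C)=-\frac1{w_j}\ln\frac{\max\{K_j(C),1\}}{M}.
$$

The linearization of its error $\ell_j(C)-|C|$ is

$$
\xi_j(C)=\frac1{w_j}\Big(1-\frac{e^{w_j|C|}K_j(C)}M\Big).
$$

These variables are centered and independent across levels. A cell is unmarked by both $C$ and $C'$ with probability $e^{-w_j|C\cup C'|}$, so

$$
\mathbb E\,\xi_j(C)\xi_j(C')=\frac{e^{w_j|C\cap C'|}-1}{Mw_j^2}.\tag{1}
$$

We first design the estimator for a continuum of levels. For a weight function $\rho$ on $(0,\infty)$, let the formal symbol $[\rho,C]$ stand for the $\rho$-weighted error on $C$. Put $\kappa_w(n)=(e^{wn}-1)/w$ and

$$
\langle[\rho,C],[\rho',C']\rangle=\int_0^\infty\rho(w)\rho'(w)\,\kappa_w(|C\cap C'|)\,dw.\tag{2}
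$$

By (1), the bilinear extension of (2) is positive semidefinite. We denote its seminorm by $\|\cdot\|$. Squared norms will correspond to variances multiplied by $ML$.

Consider a merge $U=A\cup B$, and write

$$
u=|U|,\qquad x=|A\setminus B|,\qquad y=|B\setminus A|,\qquad \mu=u-y/2.
$$

Thus $x+y\le u$, and $A$ is the larger input when $y\le x$. Let $p_t=1-e^{-tw}$. For $y>0$ and an amplitude $\tau\ge0$, define

$$
h(w)=\tau(1-uw)e^{-uw},\qquad g(w)=\tau(1-uw)\frac{p_x}{w},\qquad
\theta(w)=\big(V-g(w)\big)\frac{we^{-uw}}{p_y},\tag{3}
$$

where the constant $V$ is determined by $\int\theta=1$. Note that $\int h=0$. These formulas also make sense for real $u,x,y>0$.

The weight $\theta$ will average the differences $\ell_j(U)-\ell_j(A)$, each of which estimates $y$. The weight $h$ turns the differences $\ell_j(U)-\ell_j(B)$ into a control variate. The error that the merge adds to the counter of $A$ is therefore

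$$
D=[\theta,U]-[\theta,A]+[h,U]-[h,B].\tag{4}
$$

**Lemma 1.** *Let $v=\big(\int_0^\infty we^{-uw}p_y^{-1}\,dw\big)^{-1}$.*

*(a) If $0<y\le u$, then $y\mu\le v\le y\mu+y^3/(12\mu)$. For $\tau=0$ we have $\|D\|^2=V=v$.*

*(b) If $0<y\le x$, $x+y\le u$ and $\tau=y^2/(4x)$, then*

$$
\|D\|^2\le y\mu=\frac{|U|^2-|A|^2}{2}\qquad\text{and}\qquad \tau\Big(u+\frac{3x}2\Big)\le\frac56V.
$$

This lemma and the next two are proved in the Appendix.

A later input $B'$ may intersect the earlier sets in any way, so the errors (4) are not martingale differences. Nevertheless, their correlations have a fixed sign.

**Lemma 2.** *Let $D$ belong to a merge $U=A\cup B$ with $0\le\tau(u+3x/2)\le V$, and with $x>0$ if $\tau>0$. Let $D'$ belong to a merge $U'=A'\cup B'$ with $U\subseteq A'$ and any amplitude $\tau'\ge0$. Then $\langle D,D'\rangle\le0$.*

Along a chain of larger inputs ending in a set of size $n$, the two lemmas give

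$$
\Big\|\sum_iD_i\Big\|^2\le\sum_i\|D_i\|^2\le n^2/2.
$$

The weights, however, depend on the unknown sizes. We obtain rough sizes from a small independent summary, the exponential-minimum sketch of Cohen [2].

Fix $\eta\in(0,1)$. Give each record $k$ independent standard exponential labels, rounded down to multiples of $N^{-2}$ and capped at $N$. For each set, store the $k$ coordinatewise minima, and let $\bar Y(C)$ be their average. Let $\sigma(C)$ be the least integer power of $1+\eta/4$ that is at least $(1+\eta/8)/\bar Y(C)$. Then $\sigma$ is monotone under inclusion. We will choose $k$ so that, with high probability,

$$
|C_t|\le\sigma(C_t)\le(1+\eta)|C_t|\qquad\text{for all }t.\tag{5}
$$

Finally, we discretize a weight $\rho$ at a scale $s\in[1,2N]$. Let $\mathcal J=\{j:1/W\le sw_j\le W\}$. Put $c_j(\rho,s)=0$ outside $\mathcal J$, and for $j\in\mathcal J$ put

$$
c_j(\rho,s)=\frac{w_j\rho(w_j)+r\,\mathbf 1\{1\le sw_j<e\}}{L},\qquad
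r=\int\rho-\frac1L\sum_{i\in\mathcal J}w_i\rho(w_i).\tag{6}
$$

Exactly $L$ levels satisfy $1\le sw_j<e$, so $\sum_jc_j(\rho,s)=\int\rho$.

A message holds the array, the label minima and a counter $z$. For a single record, $z=1$. Merging uses a threshold $\gamma\in(0,1/4)$.

**Algorithm 1** (merging two messages)

1. Name the inputs $A,B$ so that $\sigma(A)\ge\sigma(B)$, breaking ties by input order.
2. Compute the array and the label minima of $U=A\cup B$.
3. Set $s=\sigma(U)$, $\hat x=s-\sigma(B)$ and $\hat y=s-\sigma(A)$.
4. If $\hat y<\gamma s$, call the merge *small*. Take $\hat\theta(w)=se^{-sw}$ and $\hat h=0$.
5. Otherwise call it *large*. Take $\hat\theta,\hat h$ from (3) with $(u,x,y)=(s,\hat x,\hat y)$ and $\tau=\hat y^2/(4\hat x)$.
6. Set
$$
z_U=z_A+\sum_jc_j(\hat\theta,s)\big(\ell_j(U)-\ell_j(A)\big)+\sum_jc_j(\hat h,s)\big(\ell_j(U)-\ell_j(B)\big).
$$

**Lemma 3.** *For every $\zeta>0$ there are constants $\gamma,\eta,W$, $L\ge1/\zeta$ and $M_0$ with the following property. For every $M\ge M_0$, every schedule and every outcome of the labels satisfying (5), the counter at each step $t$ obeys*

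$$
\mathbb E\big[(z_t-|C_t|)^2\mid\text{labels}\big]\le(1+\zeta)\frac{|C_t|^2}{2ML}.
$$

It remains to encode the messages with a fixed number of bits.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\delta>0$ there is a constant $K_\delta$ such that the following holds. For all $N\ge2$ and $\varepsilon\in[1/N,1]$, there is a protocol with messages of at most*

$$
\Big(\frac{H_0}2+\delta\Big)\varepsilon^{-2}+K_\delta\log^2N
$$

*bits such that, at every step $t$ of every schedule of length at most $N$,*

$$
\mathbb E(\hat n_t-|C_t|)^2\le\varepsilon^2|C_t|^2.
$$

*Proof.* By enlarging $K_\delta$, we may assume that $N$ exceeds any constant depending on $\delta$. Fix a small $\zeta>0$, take the constants of Lemma 3, and set

$$
M=\max\Big\{M_0,\Big\lceil\frac{1+3\zeta}{2L\varepsilon^2}\Big\rceil\Big\}.
$$

*Labels.* Before rounding and capping, $|C|\bar Y(C)$ is an average of $k$ standard exponentials. By Chernoff's bound, some $k=O(\eta^{-2}\log N)$ puts it within $\eta/10$ of $1$, except with probability $N^{-7}$. Rounding changes it by at most $1/N$, and the cap matters with probability at most $ke^{-N}$. A union bound shows that $|C_t|\bar Y(C_t)$ is within $\eta/8$ of $1$ for all $t$, except with probability $N^{-5}$. This implies (5). The minima take $O_\zeta(\log^2N)$ bits.

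*Array.* Let

$$
R_\alpha(q)=\alpha^{-1}\log_2\big(q^{1-\alpha}+(1-q)^{1-\alpha}\big),\qquad 0<\alpha\le1/2.
$$

As $\alpha\downarrow0$, this Rényi entropy decreases to the binary entropy $R_0(q)$. The function $R_{1/2}(e^{-t})/t$ is integrable, and

$$
R_0(e^{-t})\ln2=te^{-t}+\sum_{i\ge1}\frac{e^{-it}-e^{-(i+1)t}}{i}.
$$

Frullani's integral gives $\int_0^\infty R_0(e^{-t})\,dt/t=H_0$, as in [11]. We can thus fix $\alpha$ with $\int_0^\infty R_\alpha(e^{-t})\,dt/t\le H_0+\zeta$. Since $R_\alpha(e^{-t})$ is unimodal and at most $1$, for every $n$,

$$
M\sum_jR_\alpha(e^{-nw_j})\le M\big(L(H_0+\zeta)+1\big)\le ML(H_0+2\zeta).
$$

Let $P_n$ be the law of the array $S$ of an $n$-element set, and put $\lambda=ML(H_0+2\zeta)+(6/\alpha)\log_2N$. The cells are independent, so Markov's inequality gives

$$
\mathbb P\{P_n(S)<2^{-\lambda}\}\le2^{-\alpha\lambda}\,\mathbb E\,P_n(S)^{-\alpha}\le N^{-6}.
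$$

Call an array typical if its probability under some $P_n$, $1\le n\le N$, is at least $2^{-\lambda}$. There are at most $N2^\lambda$ typical arrays, and we send an index among them. All arrays in the schedule are typical, except with probability $N^{-5}$.

*Counter.* Under (5), the sums $\sum_j|c_j|$ are bounded by a constant, and $0\le\ell_j\le2WN\ln M$. Hence $|z_t|\le N^3/2$. Round the counter to a multiple of $N^{-4}$ after each merge. Each update uses only one earlier counter, so the accumulated rounding error is at most $N^{-3}$. The counter takes $O(\log N)$ bits.

*Error and length.* If an array is atypical, if $\sigma\notin[1,2N]$, or if $|z|>N^3$, emit a failure symbol, which all later merges preserve. Report $0$ on failure. Otherwise report the counter clipped to $[0,N]$.

When (5) holds and all arrays are typical, no failure occurs. With $n=|C_t|$, Lemma 3 therefore yields

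$$
\mathbb E(\hat n_t-n)^2\le\Big(\sqrt{\tfrac{1+\zeta}{1+3\zeta}}\;\varepsilon n+N^{-3}\Big)^2+2N^{-3}\le\varepsilon^2n^2,
$$

because $\varepsilon n\ge1/N$ and $N$ is large. The message length is at most

$$
\tfrac12(1+3\zeta)(H_0+2\zeta)\,\varepsilon^{-2}+O_\zeta(\log^2N).
$$

Choosing $\zeta$ small enough finishes the proof. ∎

**Remark 1.** The factor $1/2$ cannot be improved by other weights in (2), even on a single stream. Suppose that $E=\sum_k[\rho_k,C_k]$ uses nested sets of sizes at most $n$, and put $\varphi_r=\sum_{k:|C_k|\ge r}\rho_k$. Every record after the first is counted once exactly when $\int\varphi_r=1$ for $1<r\le n$. By Cauchy–Schwarz,

$$
\|E\|^2=\int_0^n\!\!\int_0^\infty\varphi_r(w)^2e^{rw}\,dw\,dr\ge\int_1^nr\,dr=\frac{n^2-1}2.
$$

## 4. Numerical illustration

The following values come from the formulas, not from simulation. Consider merging two disjoint sets of equal size, normalized so that $u=1$ and $x=y=1/2$. Inserting the new records one at a time would cost $y\mu=0.375$. Without the control variate, the merge costs

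$$
v=\frac1{4(I_0-1)}\approx0.3876.
$$

With $\tau=1/8$, identity (8) below gives

$$
\|D\|^2=\frac{17}{18}v+\frac1{32}\Big(\ln\frac43-\frac5{36}\Big)\approx0.3708.
$$

The control variate thus removes the whole loss from receiving half of the records at once. The table compares the leading constants.

| Method | Arbitrary merges | Reproducible | Limiting MVP |
|---|---|---|---|
| Best linearizable summary of fixed capacity [8] | yes | yes | 2.4593 |
| Compressed array [11] | yes | yes | 1.9802 |
| Compressed array with martingale counter [12] | no | no | 1.6286 |
| Theorem 1 | yes | no | 1.6286 |

## 5. Conclusions

The memory–variance product $H_0/2$, previously available on a single stream, is attainable under arbitrary merges whenever $\log^2N=o(\varepsilon^{-2})$. This lowers the leading term of the best known message length by about 18%. The price is that the counter depends on the order of operations.

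We have not optimized the running time or the constant $K_\delta$. Nor do we claim that $H_0/2$ is optimal among all streaming algorithms.

## Appendix

We use repeatedly that, for bounded non-increasing $f$ and $s>0$,

$$
\int_0^\infty(1-sw)e^{-sw}f(w)\,dw\ge0.\tag{7}
$$

Indeed, subtracting $f(1/s)$ from $f$ leaves the integral unchanged and makes the integrand non-negative.

### Proof of Lemma 1

(a) Since $we^{-uw}/p_y=we^{-\mu w}/(2\sinh(yw/2))\le e^{-\mu w}/y$, we have $v\ge y\mu$.

Expanding $1/p_y$ gives $1/v=\sum_{i\ge0}(u+iy)^{-2}$. For $f(t)=12t/(12t^2+1)$,

$$
f(t-\tfrac12)-f(t+\tfrac12)=\frac{9t^2-3}{9t^4-3t^2+1}\le\frac1{t^2}.
$$

Summing over $t=u/y+i$ gives $1/v\ge y^{-2}f(\mu/y)$, which is the upper bound on $v$.

For any $\tau$, put $J=\int gwe^{-uw}p_y^{-1}\,dw$, so that $V=v(1+J)$. The sets $A$, $B$ and $A\cap B$ have sizes $u-y$, $u-x$ and $u-x-y$. Hence (2) gives

$$
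\|D\|^2=\int\frac{e^{uw}}w\big(\theta^2p_y+h^2p_x+2\theta h\,p_xp_y\big)\,dw.
$$

For $\tau=0$ this equals $v$, which proves (a).

(b) Substitute (3) in the last display. Using $V^2/v-2VJ=v(1-J^2)$ and $\int we^{-uw}g\,dw=-\tau x/(u+x)^2$, we obtain

$$
\|D\|^2=v(1-J^2)-\frac{2V\tau x}{(u+x)^2}+\int e^{-uw}g^2\Big(\frac w{e^{xw}-1}+\frac w{e^{yw}-1}\Big)dw.\tag{8}
$$

We take (8) as the definition of $\|D\|^2$ for real parameters.

The ratio $p_x/p_y$ is non-increasing, since its logarithmic derivative is $x/(e^{xw}-1)-y/(e^{yw}-1)\le0$. By (7), $J\ge0$. Therefore $V\ge v\ge y\mu\ge3yu/4$. Also $\tau\le y/4$ and $x\le u$, so

$$
\tau(u+3x/2)\le5yu/8\le5V/6.
$$

For the remaining claim, rescale so that $u=1$, and define

$$
\psi(x)=\int_0^\infty(1-w)^2e^{-w}\Big(\frac{1-e^{-xw}}{xw}\Big)^2dw.
$$

The last bracket in (8) is at most $1/x+1/y$, and $\int e^{-w}g^2\,dw=\tau^2x^2\psi(x)$. With $\tau=y^2/(4x)$ and part (a), this gives

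$$
\frac{\|D\|^2-y\mu}{y^3}\le\frac1{12\mu}-\frac{\mu}{2(1+x)^2}+\frac{(x+y)\psi(x)}{16x}.\tag{9}
$$

The squared ratio in the definition of $\psi$ equals $\int_0^1\!\int_0^1e^{-xw(t+t')}\,dt\,dt'$. Thus $\psi$ is convex and non-increasing, with $\psi(0)=1$.

To evaluate $\psi(1/2)$, let $q(w)=e^{-w}-2e^{-3w/2}+e^{-2w}$. Then

$$
\int\frac q{w^2}=2\ln2-3\ln\frac32,\qquad\int\frac qw=2\ln\frac32-\ln2,\qquad\int q=\frac16.
$$

Consequently,

$$
\psi(\tfrac12)=4\int\frac{(1-w)^2q}{w^2}=\frac23+44\ln2-28\ln3<0.405<\frac49.
$$

If $x\ge1/2$, use $x+y\le1$, $\mu\ge(1+x)/2$ and $\psi(x)\le4/9$. The right side of (9) is at most

$$
-\frac1{12(1+x)}+\frac1{36x}\le0.
$$

If $x\le1/2$, use $\mu\ge3/4$ and $x+y\le2x$. The right side of (9) is at most

$$
\frac18\Big(\frac89-\frac3{(1+x)^2}+\psi(x)\Big).
$$

This is non-positive, because

$$
\psi(x)\le\frac49+\frac{10}9\Big(\frac12-x\Big)\le\frac49+\frac{16}9\Big(\frac12-x\Big)\le\frac3{(1+x)^2}-\frac89.
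$$

The first inequality follows from convexity of $\psi$. The last compares a convex function with its tangent at $1/2$. ∎

### Proof of Lemma 2

For a set $C$, put

$$
G_C(w)=\theta\,\big(\kappa_w(|C\cap U|)-\kappa_w(|C\cap A|)\big)+h\,\big(\kappa_w(|C\cap U|)-\kappa_w(|C\cap B|)\big).
$$

Then $\langle D,[\rho,C]\rangle=\int\rho\,G_C$. If $C\supseteq U$, definition (3) gives $G_C=(V-g)+g=V$. Since $U\subseteq A'\subseteq U'$ and $\int h'=0$, it follows that

$$
\langle D,D'\rangle=-\tau'\int_0^\infty(1-sw)e^{-sw}G_{B'}(w)\,dw,\qquad s=|U'|\ge u.\tag{10}
$$

We show that this integral is non-negative.

Suppose that $B'$ omits $\alpha$ records of $A\setminus B$, $\beta$ records of $B\setminus A$ and $\nu$ records of $A\cap B$. Define

$$
r_x=\frac{e^{(x-\alpha)w}-1}{e^{xw}-1},\qquad r_y=\frac{e^{(y-\beta)w}-1}{e^{yw}-1}.
$$

Both are non-negative and non-increasing in $w$, because $t/(1-e^{-tw})$ increases with $t$. If $\tau=0$, then $r_x$ is not needed. Direct substitution gives

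$$
G_{B'}=e^{-\nu w}\big((V-g)e^{-\alpha w}r_y+ge^{-\beta w}r_x\big).
$$

Use $e^{-\alpha w}-r_x=p_\alpha/(e^{xw}-1)$ and the corresponding identity for $r_y$. This yields

$$
G_{B'}=e^{-\nu w}r_y\,F+\tau(1-uw)\,\omega,\tag{11}
$$

where

$$
F=Ve^{-\alpha w}-\tau(1-uw)\int_0^\alpha e^{-(x+t)w}\,dt,\qquad
\omega=e^{-\nu w}\cdot\frac{p_x}w\cdot r_x\cdot\frac{p_\beta}{e^{yw}-1}.
$$

Consider the first term of (11). Since $\alpha\le x$,

$$
\begin{aligned}
-F'(w)&=V\alpha e^{-\alpha w}-\tau\int_0^\alpha\big(u+(x+t)(1-uw)\big)e^{-(x+t)w}\,dt\\
&\ge\alpha e^{-\alpha w}\big(V-\tau(u+3x/2)\big)\ge0.
\end{aligned}
$$

If $\alpha>0$, then $F\to0$ at infinity. If $\alpha=0$, then $F=V$. In both cases $F$ is non-negative and non-increasing, and so is $e^{-\nu w}r_yF$. By (7), its contribution to the integral in (10) is non-negative.

For the second term, each factor of $\omega$ is bounded, non-negative and non-increasing. Thus $\omega$ is a positive mixture of indicators of intervals $(0,z)$, with $z\le\infty$. It suffices to show that

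$$
P(z)=\int_0^z(1-uw)(1-sw)e^{-sw}\,dw\ge0.
$$

Integration by parts gives

$$
P(z)=(1-uz)ze^{-sz}+u\int_0^zwe^{-sw}\,dw,
$$

which is non-negative for $z\le1/u$. Beyond $1/u\ge1/s$, the integrand defining $P$ is non-negative. ∎

### Proof of Lemma 3

We choose the parameters in the order $\gamma,\eta,W,L,M$, with $\eta\le\gamma/4$. All estimates below are uniform over schedules.

Fix labels satisfying (5), and a step whose set has size $n$. Following the input named $A$ backwards gives a chain

$$
A_0\subseteq A_1\subseteq\dots\subseteq A_T,\qquad A_i=A_{i-1}\cup B_i,\qquad |A_0|=1,\quad |A_T|=n.
$$

The chain and its weights depend only on the labels, so they are independent of the marks. Let $u_i,x_i,y_i$ be the true parameters of merge $i$. A merge with $y_i=0$ is small and leaves the counter unchanged, so we discard it.

Let $\hat E$ be the sum of the expressions (4) along the chain, with the weights $\hat\theta_i,\hat h_i$ of Algorithm 1.

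*Step 1: true sizes.* Define $\theta_i,h_i,D_i$ from the true parameters. Use $\tau_i=0$ at small merges and $\tau_i=y_i^2/(4x_i)$ at large ones. By (5), a small merge has $y_i\le2\gamma u_i$. A large merge has

$$
y_i\ge\gamma u_i/2,\qquad y_i\le x_i+\eta u_i.
$$

At a large merge, $(x_i/u_i,y_i/u_i)$ is therefore within $\eta$ of the compact set

$$
\{(x,y):\gamma/4\le y\le x,\ x+y\le1\}.
$$

The quantities $V$, $\tau$ and the right side of (8) are continuous near this set. For small enough $\eta$, Lemma 1(b) gives

$$
\tau_i(u_i+3x_i/2)\le V_i,\qquad\|D_i\|^2\le(1+\gamma)y_i\mu_i.
$$

Lemma 1(a) gives the same bounds at small merges. By Lemma 2,

$$
\Big\|\sum_iD_i\Big\|^2\le(1+\gamma)\frac{n^2}2.\tag{12}
$$

*Step 2: estimated sizes.* Put $|\rho|_u=\sup_w|\rho(w)|e^{2uw/3}/u$. For $C\subseteq C'$ with $|C'|\le u$,

$$
\|[\rho,C']-[\rho,C]\|^2=\int\rho^2\int_{|C|}^{|C'|}e^{rw}\,dr\,dw\le3u\,|C'\setminus C|\;|\rho|_u^2.\tag{13}
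$$

At a small merge, Lemma 1(a) and $1\le yw/p_y\le1+yw$ show that $|\theta_i-u_ie^{-u_iw}|_{u_i}=O(\gamma)$. By (5), also $|\hat\theta_i-\theta_i|_{u_i}=O(\gamma)$, with an absolute constant.

At a large merge, the true and estimated parameters differ by at most $\eta u_i$. The normalized weights $\theta(z/u)/u$ and $h(z/u)/u$ are jointly continuous in $z\ge0$ and the parameters. Near the compact set above, they are bounded by $O_\gamma((1+z)^2e^{-z})$. Hence $|\hat\theta_i-\theta_i|_{u_i}$ and $|\hat h_i-h_i|_{u_i}$ are at most some $d(\eta)$, where $d(\eta)\to0$ as $\eta\to0$ for fixed $\gamma$.

Expressions $[\rho_i,A_i]-[\rho_i,A_{i-1}]$ with different $i$ are orthogonal under (2). We use this for the $\theta$-terms, together with $\sum_iu_iy_i\le n^2$. For the $h$-terms we use the triangle inequality and

$$
\sum_{i\text{ large}}u_i\le\frac2\gamma\sum_iy_i\le\frac{2n}\gamma.
$$

By (13),

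$$
\Big\|\hat E-\sum_iD_i\Big\|\le O\big(\gamma+d(\eta)/\gamma\big)\,n.
$$

In view of (12), we can fix $\gamma$ and then $\eta$ so that

$$
\|\hat E\|^2\le(1+\zeta/4)\,n^2/2.\tag{14}
$$

*Step 3: finitely many levels.* The scale $s=\sigma(A_i)$ is non-decreasing along the chain. At most one large merge ends at any given scale. The small merges ending at that scale are consecutive and have identical weights, so they telescope, both in $\hat E$ and in the counter. We may therefore write

$$
\hat E=\sum_k[\rho_k,S_k],
$$

with signs absorbed into the weights and at most six terms per scale. If $s_k$ is the scale of term $k$, then $|S_k|\le s_k$. The scales lie on a geometric grid, so

$$
\sum_ks_k=O_\eta(n).\tag{15}
$$

Write $c_{kj}=c_j(\rho_k,s_k)$. The coefficients of each $\hat\theta_i$ sum to $1$, and those of each $\hat h_i$ sum to $0$. Hence, exactly,

$$
z-n=\sum_{k,j}c_{kj}\big(\ell_j(S_k)-|S_k|\big).
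$$

Let $Z=\sum_{k,j}c_{kj}\xi_j(S_k)$ be the linearized error. Let $\rho_k^\circ$ be the step function equal to $Lc_{kj}/w_j$ on $[w_j,w_{j+1})$.

The functions $z\mapsto\rho_k(z/s_k)/s_k$ are equicontinuous on compact intervals and bounded by $O((1+z)^2e^{-z})$. Taking $W$ large and then $L$ large therefore makes the adjustment $r$ in (6) uniformly small, and gives

$$
\|[\rho_k^\circ-\rho_k,S_k]\|=o(1)\,s_k,\qquad\|[\rho_k^\circ,S_k]\|=O(s_k).\tag{16}
$$

By (1),

$$
ML\,\mathbb EZ^2=\sum_{k,k'}\frac1L\sum_j\rho_k^\circ(w_j)\rho_{k'}^\circ(w_j)\big(e^{w_j|S_k\cap S_{k'}|}-1\big).
$$

Each interval $[w_j,w_{j+1})$ has measure $1/L$ under $dw/w$. In every non-zero term, $w_j|S_k\cap S_{k'}|\le W$. Replacing $w_j$ in the exponent by any point of its interval thus changes the last factor by a uniform relative error $o(1)$ as $L\to\infty$.

By Cauchy–Schwarz, the $(k,k')$ summand differs from $\langle[\rho_k^\circ,S_k],[\rho_{k'}^\circ,S_{k'}]\rangle$ by $o(1)s_ks_{k'}$. Using (14)–(16), we can fix $W$ and $L\ge1/\zeta$ so that

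$$
\mathbb EZ^2\le(1+\zeta/2)\frac{n^2}{2ML}.\tag{17}
$$

*Step 4: linearization.* Suppose that $w_j|C|\le W$, and put $X=e^{w_j|C|}K_j(C)/M$. This is a normalized binomial variable with success probability at least $e^{-W}$. Thus

$$
\mathbb E(X-1)^4=O_W(M^{-2}),\qquad\mathbb P\{X<1/2\}\le\exp(-Me^{-W}/8).
$$

The quantity $w_j\big|\ell_j(C)-|C|-\xi_j(C)\big|$ is at most $(X-1)^2$ when $X\ge1/2$. Otherwise it is at most $\ln M+W+1$. Its $L^2$ norm is therefore $O_W(1/M)$.

Whenever $c_{kj}\ne0$, we have $w_j|S_k|\le W$ and $1/w_j\le Ws_k$. Also $\sum_j|c_{kj}|=O(1)$. By (15) and Minkowski's inequality,

$$
\big(\mathbb E(z-n-Z)^2\big)^{1/2}=O(n/M),
$$

with a constant depending only on the parameters already fixed. This is negligible compared with $n/\sqrt{ML}$ as $M\to\infty$. Together with (17), it proves the lemma. ∎
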